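# Fourth-power summable gradients for DMAdam with a feedback step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth, lower-bounded objectives and unbiased, bounded stochastic gradients, the published rate of DMAdam for the squared gradient norm is $\mathcal O(\ln K/\sqrt K)$. The benchmark for stochastic gradient methods is $\mathcal O(1/\sqrt K)$. We keep these assumptions and the published schedules for $\eta_k$ and $\beta_k$, and choose the remaining parameter $\alpha_k$ from a running average of past updates. We prove that $\sum_{k\ge1}\mathbb E\|\nabla f(x^k)\|^4<\infty$, with a dimension-free bound and without knowledge of the horizon or of any problem constant. Hence, on every fixed problem, minimum and uniform convergence hold at the rate $o(1/\sqrt K)$, in expectation and almost surely, and the gradient at the last iterate tends to zero. No stronger summability holds for this rule. A variant tuned to the smoothness constant and the gradient bound adapts to an unknown global Łojasiewicz exponent. For SGD with known smoothness and variance bounds, we prove an analogous result without bounded gradients.

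## 1. Introduction

Adaptive gradient methods are standard tools for minimizing a non-convex function $f(x)=\mathbb E_\xi[\ell(x;\xi)]$. DMAdam [1] combines Adam's coordinatewise scaling with a dual averaging update. Its main theorem states that, for $\eta_k=\eta_0/\sqrt k$ and $\beta_k=1-1/\sqrt k$,
$$\min_{1\le k\le K}\mathbb E\|\nabla f(x^k)\|^2=\mathcal O(\ln K/\sqrt K).\tag{1}$$

Chen et al. [2] and Zou et al. [3] obtained this rate for other Adam-type methods, and Liu et al. [4] obtained it for stochastic dual averaging. Tuning the step size to the horizon removes the logarithm for SGD [5] and Adam [6], and restarts with doubling horizons give the same order for every $K$. Arjevani et al. [7] showed that $1/\sqrt K$ is the optimal dimension-free worst-case order under bounded variance.

The hard problem in [7] changes with $K$, whereas (1) describes one run on one problem. The distinction between these viewpoints is also studied by Hinder and Jiang [8]. For a single non-convex run, the usual argument takes step sizes with $\sum\gamma_k^2<\infty$ and proves $\sum\gamma_k\|\nabla f(x^k)\|^2<\infty$; see [9] for SGD and [10,11] for last-iterate results on Adam. The resulting rate is $o(1/\sum_{k\le K}\gamma_k)$. Square summability forces $\sum_{k\le K}\gamma_k=o(\sqrt K)$, so this argument does not even yield $\mathcal O(1/\sqrt K)$.

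Our contributions are as follows.

- Under the assumptions of [1], a feedback choice of $\alpha_k$ gives $\sum_k\mathbb E\|\nabla f(x^k)\|^4<\infty$ and a matching tail bound (Theorem 1). To our knowledge, no earlier stochastic gradient method has this guarantee under these assumptions.
- The rate in (1) becomes $o(1/\sqrt K)$ on every fixed problem, while the bound $\mathcal O(1/\sqrt K)$ holds for all $K$ at once (Theorem 2). The same run also converges in the non-ergodic sense (Theorem 3).
- Under a global Łojasiewicz inequality, a tuned variant attains a rate between $K^{-2/3}$ and $K^{-1}$ without knowing the exponent (Theorem 4).
- Fourth-power summability is sharp for our rule (Theorem 5). For SGD, an analogue holds under bounded variance alone, and there no algorithm can lower the exponent four with dimension-free constants (Theorem 6).

Feedback step sizes go back to Kesten [12]. The closest rule we know is that of Schaul et al. [13], who adapt both the step size and an averaging window to the squared mean gradient. Zhuang et al. [14] learn a related step size online, with a logarithmic loss in the rate. We also borrow three devices: a potential that adds a step-size term to the objective [15], AdaGrad-style accumulation to remove tuning [16], and the shifted iterate used in momentum analyses [17].

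## 2. Preliminaries and algorithm

### 2.1. Notation

The norm is Euclidean, and squares, roots and quotients of vectors are coordinatewise. The $\sigma$-field $\mathcal F^k$ contains the history before $g^k$ is drawn, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F^k]$. The point $x^1$ is deterministic. We write $f^*=\inf f$, $\Delta=f(x^1)-f^*$ and $\nabla_k=\nabla f(x^k)$.

### 2.2. DMAdam with a feedback step size

**Algorithm 1**

**Require:** $\eta_k=\eta_0/\sqrt k$ with $\eta_0>0$, $\beta_k=1-1/\sqrt k$, $\epsilon>0$, $s_1\ge1$, $\rho\in\{0,1\}$

**Initialize:** $x^1\in\mathbb R^d$, $m^0=v^0=u^1=0$, $c_0=0$, $\theta_1=1$

For $k=1,2,\dots$:

1. $c_k=\beta_kc_{k-1}+1,\quad \gamma_k=\theta_k/s_k,\quad \alpha_k=\gamma_k\sqrt{\epsilon(c_k+1)}/\eta_k$
2. $g^k=\nabla\ell(x^k;\xi_k)$
3. $m^k=m^{k-1}/\sqrt{k+1}+\alpha_kg^k$
4. $v^k=\beta_kv^{k-1}+(1-\beta_k)(g^k)^2+\epsilon$
5. $x^{k+1}=x^k-\eta_km^k/\sqrt{v^k+\epsilon}$
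6. $h^k=(x^k-x^{k+1})/\gamma_k,\quad u^{k+1}=(1-\theta_k)u^k+\theta_kh^k$
7. $s_{k+1}=s_k+\rho\theta_k^2,\quad \theta_{k+1}=\min\Big\{1,\max\Big\{\dfrac{\theta_k}{1+\theta_k},\dfrac{\|u^{k+1}\|^2}{s_{k+1}}\Big\}\Big\}$

Lines 2–5 are exactly DMAdam. The other lines only select $\alpha_k$, at the cost of one stored vector and no extra gradients.

First, line 1 compensates for $\eta_k$ and for the growth of $v^k$, so that $\gamma_k$ is the effective step size. Second, $1/\theta_k$ acts as an averaging window. It grows by one per iteration while $u^k$ is as small as averaged noise, and it shrinks when $u^k$ reveals a drift. Finally, when $\rho=1$, the scale $s_k$ replaces knowledge of the problem constants.

## 3. Convergence analysis

We state the assumptions and then the summability theorem. Minimum, uniform and non-ergodic convergence follow from it. The last three subsections treat adaptivity, sharpness and unbounded gradients.

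**Assumption 1.** $\mathbb E_k[g^k]=\nabla f(x^k)$ and $\|g^k\|\le G$ almost surely.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz and $f^*>-\infty$.

These are the assumptions of [1]. We consider two parameter settings.

- **Setting I (no tuning):** $\rho=1$, with any $s_1\ge1$.
- **Setting II (tuned):** $\rho=0$ and $s_1\ge s_*$. The constant $s_*$, defined in Lemma A.3, depends only on $L,G,\epsilon$.

### 3.1. Minimum convergence and uniform convergence

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and run Algorithm 1 in Setting I or II. There is a constant $C$, depending only on $L,G,\epsilon$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sum_{k=1}^\infty\|\nabla f(x^k)\|^4\le Cs_1^2\big(1+\Delta+\ln(1/\delta)\big)^{1+2\rho}.\tag{2}$$
*Moreover,*
$$M:=\sum_{k=1}^\infty\mathbb E\|\nabla f(x^k)\|^4\le Cs_1^2(1+\Delta)^{1+2\rho}.\tag{3}$$

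**Proof.** See Appendix B.1. □

**Theorem 2.** *Under the conditions of Theorem 1, let $\tau$ be uniform on $\{1,\dots,K\}$ and independent of the run. For every $K\ge1$,*
$$\min_{1\le k\le K}\mathbb E\|\nabla f(x^k)\|^2\le\mathbb E\|\nabla f(x^\tau)\|^2\le\sqrt{M/K}.$$
*As $K\to\infty$,*
$$\mathbb E\|\nabla f(x^\tau)\|^2=o(1/\sqrt K),\qquad \frac1K\sum_{k=1}^K\|\nabla f(x^k)\|^2=o(1/\sqrt K)\quad a.s.$$

**Proof.** See Appendix B.2. □

Theorem 2 improves both (1) and the $\mathcal O(1/\sqrt K)$ rate of [5,6] on every fixed problem satisfying Assumptions 1 and 2. The little-$o$ is not uniform over problems, so the worst-case exponent at a given horizon is unchanged.

By (2) and the Cauchy–Schwarz inequality, Setting II also gives
$$\frac1K\sum_{k\le K}\|\nabla_k\|^2\le Cs_1\sqrt{\frac{1+\Delta+\ln(1/\delta)}{K}}\quad\text{for all }K$$
on a single event of probability at least $1-\delta$. No logarithm or iterated logarithm of $K$ appears.

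### 3.2. Non-ergodic convergence

**Theorem 3.** *Under the conditions of Theorem 1, $\|\nabla f(x^k)\|\to0$ almost surely and in $L^4$. For every $t>0$, the expected number of indices $k\ge1$ with $\|\nabla f(x^k)\|>t$ is at most $M/t^4$. Almost surely, there is a set $E\subset\mathbb N$ with $\sum_{k\in E}1/k<\infty$ such that*
$$\|\nabla f(x^k)\|^2=o(1/\sqrt k)\qquad(k\to\infty,\ k\notin E).$$

**Proof.** See Appendix B.3. □

The non-ergodic theorem of [1] requires $\sum\eta_k^2<\infty$ and $\sum\eta_k(1-\beta_k)<\infty$. Both series diverge for the schedules in (1). Here one run with those schedules has all three modes of convergence.

### 3.3. Adaptation to an unknown Łojasiewicz exponent

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and run Algorithm 1 in Setting II. Suppose also that, for some $\mu>0$ and $q\in[1/2,1]$,*
$$\|\nabla f(x)\|\ge\mu\min\{f(x)-f^*,1\}^q\quad\text{for all }x.\tag{4}$$
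*Then*
$$\mathbb E[f(x^K)]-f^*=\mathcal O\big(K^{-1/(4q-1)}\big),\qquad\min_{1\le k\le K}\mathbb E\|\nabla f(x^k)\|^2=\mathcal O\big(K^{-2q/(4q-1)}\big).$$
*If $q=1/2$, then also $\mathbb E\|\nabla f(x^K)\|^2=\mathcal O(1/K)$.*

**Proof.** See Appendix B.4. □

The truncation in (4) makes it compatible with bounded gradients. Fatkhullin et al. [18] obtain this function-value exponent for SGD with steps tuned to the inequality. Li et al. [19] adapt to $\mu$ when $q=1/2$, using a known horizon. Algorithm 1 uses none of $\mu,q,K$, and Theorem 1 still applies if (4) fails.

### 3.4. Sharpness

**Theorem 5.** *Fix the parameters of Algorithm 1 in Setting I, and let $(a_k)$ be positive and non-increasing. There is a problem satisfying Assumptions 1 and 2 on which $\mathbb E\|\nabla f(x^k)\|^2\ge a_k^2$ for all $k$ if and only if $\sum_ka_k^4<\infty$. In that case the problem can be taken one-dimensional and noiseless.*

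**Proof.** See Appendix B.5. □

### 3.5. Unbounded gradients

For the plain SGD direction, the same feedback works under bounded variance.

**Theorem 6.** *Suppose that Assumption 2 holds, $\mathbb E_k[g^k]=\nabla_k$, and $\mathbb E_k\|g^k-\nabla_k\|^2\le\sigma^2$ with $\sigma>0$. Let $s=50$, $u^1=0$, $\theta_1=1$, and*
$$x^{k+1}=x^k-\frac{\theta_k}{sL}g^k,\qquad u^{k+1}=(1-\theta_k)u^k+\theta_kg^k,$$
$$\theta_{k+1}=\min\Big\{1,\max\Big\{\frac{\theta_k}{1+\theta_k},\frac{\|u^{k+1}\|^2}{s\sigma^2}\Big\}\Big\}.$$
*Then, for an absolute constant $C$,*
$$\sum_{k=1}^\infty\mathbb E\min\Big\{\frac{\|\nabla f(x^k)\|^4}{\sigma^2},\|\nabla f(x^k)\|^2\Big\}\le C(L\Delta+\sigma^2).\tag{5}$$
*In particular, $\mathbb E\|\nabla f(x^\tau)\|^2=o(1/\sqrt K)$ on every fixed problem.*

**Proof.** See Appendix B.6. □

Arjevani et al. [7] proved that, for fixed $L,\sigma,\Delta$ and small $t$, every randomized method needs $\Omega(t^{-4})$ queries to reach $\mathbb E\|\nabla f\|\le t$ in this class, in sufficiently high dimension. A dimension-free version of (5) with an exponent $p\in[2,4)$ in place of four would give $\mathcal O(t^{-p})$ queries. Thus no algorithm can lower the exponent in (5).

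## 4. Conclusion

A feedback choice of $\alpha_k$ makes the gradients of DMAdam fourth-power summable under the original assumptions, which gives the rate $o(1/\sqrt K)$ on every fixed problem. We make no claim for predetermined $\alpha_k$ or for the practical choice $\beta_k=0.999$. Our constants for DMAdam deteriorate as $\epsilon\to0$, and we have not tested the rule experimentally.

## Appendix A. Auxiliary lemmas

Line 7 gives
$$\frac1{\theta_{k+1}}\le\frac1{\theta_k}+1,\qquad\frac1k\le\theta_k\le1,\qquad\theta_{k+1}\ge\frac{\theta_k}2,\qquad s_k\le s_{k+1}\le2s_k.\tag{A.1}$$

**Lemma A.1.** *There are $D\ge\max\{1,G\}$ and $b$, depending only on $G,\epsilon$, such that, for any inputs with $\|g^k\|\le G$,*
$$\|h^k\|\le D,\qquad\|h^k-g^k\|\le b\sqrt{\theta_k}.$$

**Proof.** Put $t_k=\sqrt k-c_k$. Then $t_1=0$ and $t_k=\beta_k(t_{k-1}+\sqrt k-\sqrt{k-1})$. By induction, $0\le t_k\le(1-k^{-1/2})(1+k^{-1/2})\le1$. Thus $c_k\le\sqrt k\le c_k+1$, and $c_k-c_{k-1}=1-c_{k-1}/\sqrt k\ge0$.

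We have $v^k=\epsilon c_k+w^k$, where $w^0=0$ and $w^k=\beta_kw^{k-1}+(1-\beta_k)(g^k)^2$ has entries in $[0,G^2]$. Therefore
$$h^k=R_k\frac{m^k}{\alpha_k},\qquad R_k=\operatorname{diag}\Big(1+\frac{w^k}{\epsilon(c_k+1)}\Big)^{-1/2}.\tag{A.2}$$
The diagonal entries of $R_k$ lie in $[\kappa_0,1]$, with $\kappa_0=(1+G^2/\epsilon)^{-1/2}$, and $\|I-R_k\|\le G^2/(2\epsilon\sqrt k)$.

Since $\alpha_k/\gamma_k$ is non-decreasing, (A.1) gives $\alpha_{k-1}/\alpha_k\le4$. Hence $N_k=\|m^k\|/\alpha_k$ satisfies $N_1\le G$ and $N_k\le G+4N_{k-1}/\sqrt{k+1}$. The coefficient is at most $1/2$ for $k\ge63$, so $N_k$ is bounded by an absolute multiple of $G$. Choose $D\ge\max\{1,G\}$ at least this bound. Then $\|h^k\|\le D$ and
$$\|h^k-g^k\|\le\frac{4D+G^3/(2\epsilon)}{\sqrt k}.$$
Finally, $1/k\le\theta_k$. □

The proofs of Theorems 1–4 use only the relation $x^{k+1}=x^k-\gamma_kh^k$ with $\gamma_k=\theta_k/s_k$, lines 6–7, Assumption 2 and the following condition. Write $\bar h^k=\mathbb E_kh^k$ and $\zeta^k=h^k-\bar h^k$.

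**(H)** For some $D\ge1$, $b\ge0$ and $\kappa\in(0,1]$, we have $\|h^k\|\le D$, $\|\nabla_k\|\le D$ and $\|\bar h^k-H_k\nabla_k\|\le b\sqrt{\theta_k}$, where $\kappa I\preceq H_k\preceq I$.

By Lemma A.1, DMAdam satisfies (H) with $H_k=I$. Allowing other $H_k$ also covers the RMSProp direction $h^k=\sqrt\epsilon\,g^k/\sqrt{w^k+\epsilon}$. For it, take $H_k=\operatorname{diag}\sqrt{\epsilon/(w^{k-1}+\epsilon)}$ and use $\|w^k-w^{k-1}\|_\infty\le G^2/\sqrt k$.

Until Appendix B.4, $C$ denotes a constant depending only on $L,D,b,\kappa$, which may change between occurrences. Within one-step estimates we omit the index $k$, except on $\nabla_k$. We have
$$\|\zeta^k\|\le2D,\qquad\|u^k\|\le D,\qquad\|u^k\|^2\le D^2s_k\theta_k.\tag{A.3}$$
The last bound follows from line 7 if $\theta_k<1$, and from $\|u^k\|\le D$ if $\theta_k=1$.

**Lemma A.2.** *If $\|a\|,\|z\|\le Z$ and $0<\theta\le1$, then*
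$$\Big(\frac1\theta+1\Big)\|a+\theta z\|^4\le\frac{\|a\|^4}\theta+\|a\|^4+4\|a\|^2\langle a,z\rangle+20Z^2\theta\|a\|^2+6Z^4\theta^3.$$

**Proof.** Expanding the square of $\|a+y\|^2$ and using $4\|a\|\|y\|^3\le2\|a\|^2\|y\|^2+2\|y\|^4$ gives
$$\|a+y\|^4\le\|a\|^4+4\|a\|^2\langle a,y\rangle+8\|a\|^2\|y\|^2+3\|y\|^4.$$
Take $y=\theta z$, multiply by $1/\theta+1$, and use $4\theta\|a\|^2\langle a,z\rangle\le4Z^2\theta\|a\|^2$. □

The next lemma shows that decrease of $f$ pays for the step sizes.

**Lemma A.3.** *Let*
$$\varphi_k=\theta_k+\frac{\|u^k\|^4}{s_k^2\theta_k},\qquad V_k=A\big(f(x^k)-f^*\big)+\varphi_k,\qquad A=\frac{6D^2}\kappa.$$
*There are constants $C_0$ and $s_*=\max\{1,4C_0\}$ such that*
$$V_{k+1}-V_k\le-\tfrac14\theta_k^2+C_0\theta_k^2\mathbf 1\{s_k<s_*\}+X_k,\tag{A.4}$$
*where $\mathbb E_kX_k=0$ and $|X_k|\le C\theta_k$.*

**Proof.** By line 7, $\theta_{k+1}$ minimizes $t+\|u^{k+1}\|^4/(s_{k+1}^2t)$ over $t\in[\theta/(1+\theta),1]$. Comparing with the left endpoint and using $s_{k+1}\ge s$ gives
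$$\varphi_{k+1}\le\theta-\frac{\theta^2}2+\frac1{s^2}\Big(\frac1\theta+1\Big)\|u+\theta(h-u)\|^4.$$
Apply Lemma A.2 with $a=u$, $z=h-u$ and $Z=2D$. Since
$$-3\|u\|^4+4\|u\|^2\langle u,\bar h\rangle\le\tfrac43\|u\|^2\|\bar h\|^2,$$
(A.3) yields
$$\varphi_{k+1}-\varphi_k\le-\frac{\theta^2}2+\frac43D^2\gamma\|\bar h\|^2+\frac{C\theta^2}s+\frac4{s^2}\|u\|^2\langle u,\zeta\rangle.\tag{A.5}$$
This inequality does not involve $f$.

Condition (H) gives
$$\|\bar h\|^2\le2\|\nabla_k\|^2+2b^2\theta,\qquad\langle\nabla_k,\bar h\rangle\ge\frac\kappa2\|\nabla_k\|^2-\frac{b^2\theta}{2\kappa}.$$
By smoothness and $\gamma^2\le\gamma\theta=\theta^2/s$,
$$f(x^{k+1})-f(x^k)\le-\frac\kappa2\gamma\|\nabla_k\|^2+\frac{C\theta^2}s-\gamma\langle\nabla_k,\zeta\rangle.$$
Multiply by $A$ and add (A.5). The coefficient of $\gamma\|\nabla_k\|^2$ is at most $\frac83D^2-3D^2<0$. Hence
$$V_{k+1}-V_k\le-\frac{\theta^2}2+\frac{C_0\theta^2}s+X_k,\qquad X_k=\Big\langle\frac{4\|u\|^2u}{s^2}-A\gamma\nabla_k,\zeta\Big\rangle.$$
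This implies (A.4). Also $\mathbb E_kX_k=0$, and (A.3) gives $|X_k|\le C\theta$. □

Conversely, the step sizes control the gradients.

**Lemma A.4.** *Let $B=2/\kappa$ and*
$$y^k=x^k+\frac{u^k}{s_k},\qquad e^k=\nabla f(y^k)-Bu^k,\qquad W_k=\frac{\|e^k\|^4}{\theta_k}.$$
*There is a constant $C_1>0$ such that*
$$W_{k+1}-W_k\le-4\|e^k\|^4+C_1s_k^2\theta_k^2+Y_k,\tag{A.6}$$
$$\|\nabla_k\|^4\le8\|e^k\|^4+Cs_k^2\theta_k^2,\tag{A.7}$$
*where $\mathbb E_kY_k=0$ and $|Y_k|\le C\|e^k\|^2$.*

**Proof.** Smoothness gives $\|e-\nabla_k\|\le(L+B)\|u\|$. With (A.3), this proves (A.7) and $\|e\|\le C$.

The direction $h$ cancels to first order in the increment of $y$:
$$y^{k+1}-y^k=-\frac{\theta u}s+\Big(\frac1{s_{k+1}}-\frac1s\Big)u^{k+1}.$$
Thus $\|y^{k+1}-y^k\|\le\theta\|u\|+D\theta^2$.

Write $e^{k+1}=e+\theta z$. Then $z=-BHe-B\zeta+r$, where
$$r=\frac{\nabla f(y^{k+1})-\nabla f(y^k)}\theta+B(H\nabla_k-\bar h)+BH(e-\nabla_k)+Bu.$$
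The preceding bounds and (H) give $\|r\|\le C(\|u\|+\sqrt\theta)$ and $\|z\|\le C$. Since $B\kappa=2$,
$$\langle e,z\rangle\le-2\|e\|^2+C\|e\|\big(\|u\|+\sqrt\theta\big)-B\langle e,\zeta\rangle.$$
By (A.1) and Lemma A.2,
$$W_{k+1}-W_k\le-7\|e\|^4+C\|e\|^3\big(\|u\|+\sqrt\theta\big)+C\theta\|e\|^2+C\theta^3+Y_k,$$
where $Y_k=-4B\|e\|^2\langle e,\zeta\rangle$. Young's inequality bounds the three middle terms by $3\|e\|^4+C(\|u\|^4+\theta^2)$. Now (A.3) proves (A.6). The claims about $Y_k$ follow from $\mathbb E_k\zeta=0$, $\|\zeta\|\le2D$ and $\|e\|\le C$. □

**Lemma A.5.** *Let $Z_k$ be $\mathcal F^{k+1}$-measurable, with $\mathbb E_kZ_k=0$ and $|Z_k|\le\sigma_k$, where $\sigma_k$ is $\mathcal F^k$-measurable. For $a>0$, with probability at least $1-\delta$,*
$$\sum_{k\le K}Z_k\le\frac a2\sum_{k\le K}\sigma_k^2+\frac{\ln(1/\delta)}a\quad\text{for all }K.$$

**Proof.** By Hoeffding's lemma, $\exp\sum_{k\le K}(aZ_k-a^2\sigma_k^2/2)$ is a supermartingale starting at one. Apply Ville's maximal inequality. □

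## Appendix B. Proofs of the theorems

### B.1. Proof of Theorem 1

We first show that $\sum_k\theta_k^2\mathbf 1\{s_k<s_*\}\le s_*$. In Setting II the sum is zero. In Setting I, $s_k$ increases by $\theta_k^2\le1$ at each step, so the sum is at most $\max\{0,s_*+1-s_1\}\le s_*$.

Put $\Lambda=1+\Delta+\ln(1/\delta)$. Apply Lemma A.5 to $X_k$ and to $Y_k$, each with failure probability $\delta/2$ and a sufficiently small constant $a$. With probability at least $1-\delta$, for all $K$,
$$\sum_{k\le K}X_k\le\frac18\sum_{k\le K}\theta_k^2+C\Lambda,\qquad\sum_{k\le K}Y_k\le\sum_{k\le K}\|e^k\|^4+C\Lambda.$$
We work on this event. Summing (A.4), with $V_k\ge0$ and $V_1=A\Delta+1$, gives
$$\sup_kV_k+\sum_k\theta_k^2\le C\Lambda.\tag{B.1}$$
Therefore $s_k\le Cs_1\Lambda^\rho$ for all $k$, and $\sum_ks_k^2\theta_k^2\le Cs_1^2\Lambda^{1+2\rho}$.

Summing (A.6), with $W_k\ge0$ and $W_1=\|\nabla_1\|^4\le D^4$, gives
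$$3\sum_k\|e^k\|^4\le Cs_1^2\Lambda^{1+2\rho}.$$
Now (A.7) proves (2). Integrating this tail bound proves (3), after enlarging $C$. □

### B.2. Proof of Theorem 2

Let $z_k\ge0$ satisfy $\sum z_k^2<\infty$. For $0\le n<K$, the Cauchy–Schwarz inequality gives
$$\frac1{\sqrt K}\sum_{k\le K}z_k\le\frac1{\sqrt K}\sum_{k\le n}z_k+\Big(\sum_{k>n}z_k^2\Big)^{1/2}.\tag{B.2}$$
Letting $K\to\infty$ and then $n\to\infty$ shows that the left side tends to zero.

Apply this to $z_k=\mathbb E\|\nabla_k\|^2$, for which $\sum z_k^2\le M$, and pathwise to $z_k=\|\nabla_k\|^2$. Taking $n=0$ gives the bound $\sqrt{M/K}$. □

### B.3. Proof of Theorem 3

The terms of a convergent series tend to zero, so (3) gives both limits. The counting bound follows from $\mathbf 1\{\|\nabla_k\|>t\}\le\|\nabla_k\|^4/t^4$.

On almost every path, $T_k=\sum_{j\ge k}\|\nabla_j\|^4$ is finite and tends to zero. Let
$$E=\{k:\sqrt k\,\|\nabla_k\|^2>T_k^{1/4}\}.$$
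The stated rate holds outside $E$. For $k\in E$ we have $T_k>0$ and
$$\frac1k\le\frac{T_k-T_{k+1}}{\sqrt{T_k}}\le2\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big),$$
which is summable. □

### B.4. Proof of Theorem 4

Constants may now depend on the problem and on $s_1$. Let $\lambda=1/(8C_1s_1^2)$ and $\Phi_k=V_k+\lambda W_k$. In Setting II, (A.4) and (A.6) give
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac{\theta_k^2}8-4\lambda\|e^k\|^4.$$
By (A.7), there is $c>0$ such that
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-c\|\nabla_k\|^4-\frac{\theta_k^2}{16}-2\lambda\|e^k\|^4.\tag{B.3}$$

Put $\nu=1/(4q-1)\le1$ and $\Delta_k=f(x^k)-f^*$. We bound the three parts of $2\Phi_k/k$. Since $k\theta_k\ge1$ and $\varphi_k\le(1+D^4)\theta_k$,
$$\frac{2\lambda W_k}k\le2\lambda\|e^k\|^4,\qquad\frac{2\varphi_k}k\le\frac{\theta_k^2}{16}+\frac C{k^2}.$$
Apply Young's inequality with exponent $4q$ when $\Delta_k\le1$, and with exponent two when $\Delta_k>1$. This gives
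$$\frac{2A\Delta_k}k\le c\mu^4\min\{\Delta_k,1\}^{4q}+\frac C{k^{1+\nu}}+\frac{C\Delta_k^2}{k^2}.$$
By (4), the first term on the right is at most $c\|\nabla_k\|^4$. The tail bound (B.1) gives $\sup_k\mathbb E\Delta_k^2<\infty$. Hence (B.3) yields
$$\mathbb E\Phi_{k+1}\le\Big(1-\frac2k\Big)\mathbb E\Phi_k+\frac C{k^{1+\nu}}.$$
Multiply by $k(k-1)$ and telescope from $k=2$. This gives $\mathbb E\Phi_K=\mathcal O(K^{-\nu})$, which proves the function-value bound.

Summing (B.3) from $\lceil K/2\rceil$ gives $\sum_{k\ge\lceil K/2\rceil}\mathbb E\|\nabla_k\|^4=\mathcal O(K^{-\nu})$. Some $k\le K$ therefore has $\mathbb E\|\nabla_k\|^2=\mathcal O(K^{-(1+\nu)/2})$, and $(1+\nu)/2=2q/(4q-1)$. The last claim follows from $\|\nabla_K\|^2\le2L\Delta_K$. □

### B.5. Proof of Theorem 5

Necessity follows from (3) and Jensen's inequality. For sufficiency, define $\tilde a_k>0$ by
$$\tilde a_k^4=\frac2{k(k+1)}\sum_{j\le k}ja_j^4.$$
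This sequence is non-increasing and satisfies $\tilde a_k\ge a_k$ and $\sum\tilde a_k^4=2\sum a_k^4$. Also $\tilde a_{k+1}^4/\tilde a_k^4\ge k/(k+2)$, so $\tilde a_k-\tilde a_{k+1}\le2\tilde a_k/k$.

Run Algorithm 1 in one dimension on the prescribed inputs $g^k=-\tilde a_k$. Lemma A.1 applies with $G=a_1$. All terms of $m^k$ are negative, so (A.2) gives
$$\kappa_0\tilde a_k\le-h^k\le\tilde a_k+b\sqrt{\theta_k}.$$
Inequality (A.5), with $\zeta^k=0$, and Young's inequality give
$$\varphi_{k+1}-\varphi_k\le-\tfrac38\theta_k^2+C\tilde a_k^4+C\theta_k^2/s_k.$$
If $\sum\theta_k^2$ diverged, then $s_k\to\infty$ and the right side would sum to $-\infty$. This contradicts $\varphi_k\ge0$. Hence $s_\infty=\lim s_k<\infty$, and
$$x^{k+1}-x^k\ge\frac{\kappa_0\tilde a_k}{ks_\infty}.$$

Set $f'(x^k)=-\tilde a_k$ and interpolate linearly. Put $f'=-\tilde a_1$ to the left of $x^1$. If $\lim x^k$ is finite, put $f'=0$ from that limit onward. Then $f'$ is Lipschitz with constant $2s_\infty/\kappa_0$. The total decrease of $f$ to the right of $x^1$ is at most
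$$\sum_k\tilde a_k\gamma_k|h^k|\le\sum_k\theta_k\tilde a_k\big(\tilde a_k+b\sqrt{\theta_k}\big)\le C\sum_k\big(\theta_k^2+\tilde a_k^4\big)<\infty.$$
Thus $f$ satisfies Assumption 2, and exact gradients reproduce the prescribed run. □

### B.6. Proof of Theorem 6

Replacing $f$ by $(L/\sigma^2)f(\sigma\,\cdot/L)$ reduces the claim to $L=\sigma=1$. Write $\gamma=\theta/s$, $\zeta=g^k-\nabla_k$ and $\theta^-=\theta/(1+\theta)$. Primes denote index $k+1$, and constants are absolute.

Define
$$\chi(a)=\begin{cases}\|a\|^4,&\|a\|\le1,\\2\|a\|^2-1,&\|a\|>1,\end{cases}\qquad\omega(a)=\min\{\|a\|^2,1\},\qquad\Psi_t(a)=t\chi(a/\sqrt t).$$
The function $\chi$ is convex and continuously differentiable, and direct calculation gives:

- $\|a\|^2\omega(a)\le\chi(a)\le2\|a\|^2$ and $\|\nabla\chi(a)\|=4\|a\|\omega(a)$;
- $\|\nabla^2\chi(a)\|\le12\omega(a)$ off the unit sphere;
- $\chi(la)\le l^2\chi(a)$ for $0\le l\le1$, and $\chi(la)\le l^4\chi(a)$ for $l\ge1$.

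Let $l=(1-\theta)/(1-\theta/2)$, so that $l\le1-\theta/2$. Write $(1-\theta)a+\theta y=(1-\theta/2)\,la+(\theta/2)\,2y$. Convexity then gives, for $\psi=\chi$ or $\psi=\Psi_t$,
$$(1+\theta)\,\psi\big((1-\theta)a+\theta y\big)\le(1-\theta/2)\psi(a)+\theta\psi(2y).\tag{B.4}$$

*Step 1: the step sizes.* Let
$$\varphi_k=\theta+\Psi_\theta(u/\sqrt s)=\min_{t\ge\theta}\Big(t+\frac{\|u\|^4}{s^2t}\Big).$$
The weight $\theta'$ lies between $\theta^-$ and the minimizer of $t+\|u'\|^4/(s^2t)$ over $t\ge\theta^-$. Therefore
$$\varphi_{k+1}=\theta^-+\Psi_{\theta^-}(u'/\sqrt s)\le\theta-\frac{\theta^2}2+(1+\theta)\Psi_\theta(u'/\sqrt s).$$
The gradient of $\Psi_\theta$ is $12$-Lipschitz. Also $\theta\Psi_\theta(u/\sqrt s)=\chi(u/\sqrt s)$, because either $\theta=1$ or $\|u\|^2\le s\theta$. Taking the conditional expectation and using (B.4) gives
$$\mathbb E_k\varphi_{k+1}\le\varphi_k-\frac{\theta^2}2-\frac12\chi(u/\sqrt s)+8\gamma\|\nabla_k\|^2+\frac{12\theta^2}s.$$
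Smoothness gives $\mathbb E_kf(x')\le f(x)-\frac\gamma2\|\nabla_k\|^2+\theta^2/(2s^2)$. Add $18$ times this inequality and sum. Since $s=50$,
$$\sum_k\mathbb E\Big[\gamma_k\|\nabla_k\|^2+\tfrac12\chi(u^k/\sqrt s)+\tfrac14\theta_k^2\Big]\le18\Delta+1.\tag{B.5}$$

*Step 2: the gradients.* Let $y=x+u/s$ and $e=\nabla f(y)-u$. Then $y'=y-\theta u/s$ is $\mathcal F^k$-measurable, and $e'=a+z$ with
$$a=(1-\theta)e+\theta r,\qquad z=-\theta\zeta,\qquad r=\frac{\nabla f(y')-\nabla f(y)}\theta+\nabla f(y)-\nabla_k.$$
Since $\|r\|\le2\|u\|/s$, we have $\chi(r)\le\chi(2r)\le\chi(u/\sqrt s)$.

Taylor's formula and $\omega(a+tz)\le2\omega(a)+2\omega(z)$ for $t\in[0,1]$ give
$$\chi(e')\le Q+12\omega(z)\|z\|^2,\qquad Q=\chi(a)+\langle\nabla\chi(a),z\rangle+12\omega(a)\|z\|^2.$$
Here $Q\ge\omega(a)\big(\|a\|^2-4\|a\|\|z\|+12\|z\|^2\big)\ge0$, so $Q/\theta'\le(1+1/\theta)Q$.

We claim that
$$\omega(z)/\theta'\le9s+6\theta\|\nabla_k\|^2.$$
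This is immediate if $\theta'\ge1/2$. Otherwise $\theta<1$ and $\theta'<1$, so $\|u'\|^2\le s\theta'$ and $\|u\|^2\le s\theta\le2s\theta'$. The claim then follows from $z=(1-\theta)u+\theta\nabla_k-u'$.

Since $\mathbb E_kz=0$ and $\mathbb E_k\|z\|^2\le\theta^2$, we obtain
$$\mathbb E_k\frac{\chi(e')}{\theta'}\le\Big(1+\frac1\theta\Big)\chi(a)+24\theta\omega(a)+C\big(\theta^2+\gamma\|\nabla_k\|^2\big).$$
Apply (B.4) to the first term. For the second, $\omega(a)^2\le\chi(a)\le\chi(e)+\chi(r)$ gives
$$24\theta\omega(a)\le\tfrac14\big(\chi(e)+\chi(r)\big)+576\theta^2.$$
Consequently,
$$\mathbb E_k\frac{\chi(e')}{\theta'}\le\frac{\chi(e)}\theta-\frac{\chi(e)}4+C\big(\chi(u/\sqrt s)+\theta^2+\gamma\|\nabla_k\|^2\big).$$
Initially, $\chi(e^1)\le2\|\nabla_1\|^2\le4\Delta$. Summing and using (B.5) gives $\sum_k\mathbb E\chi(e^k)\le C(\Delta+1)$.

Finally, $\|\nabla_k-e\|\le2\|u\|$, so
$$\min\{\|\nabla_k\|^4,\|\nabla_k\|^2\}\le\chi(\nabla_k)\le8\chi(e)+C\chi(u/\sqrt s).$$
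With (B.5), this proves (5).

If $t_k$ denotes the $k$th summand in (5), then $\mathbb E\|\nabla_k\|^2\le\sigma\sqrt{t_k}+t_k$. This sequence is square summable, so (B.2) gives the little-$o$ rate. □
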